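\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\AAA{{\mathbf A}}
\def\BBB{{\mathbf B}}
\def\KKK{{\mathbf K}}
\def\PPP{{\mathbf P}}
\def\WWW{{\mathbf W}}
\def\ZZZ{{\mathbf Z}}
\def\cK{{\mathcal K}}
\def\cS{{\mathcal S}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\conv}{conv}

\title[Optimal rates for convex function approximations]{Optimal rates for convex function approximations in Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper finds the best worst-case rate at which the value functions of a finite horizon convex Markov decision process can be approximated when each disturbance is replaced by an $n$-point sampling. For disturbances in $\RR^s$, the rate is $n^{-1/2-3/(2s)}\sqrt{\log n}$ if $s\ge2$ and $n^{-2}$ if $s=1$. It is attained by a random sampling built from the law of the disturbance alone. This law may be singular and unbounded, and the rewards need not be smooth. In the worst case no sampling does better, even by the logarithmic factor and even if it is tailored to the problem. Lower and upper bounding functions with sampling error $O(n^{-2/s})$ are also obtained. The proofs use a partition of an arbitrary probability measure into cells on which every convex function is, on average, nearly affine.
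\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

Dynamic programming on a continuous state space calls for two approximations. The expectation in the Bellman recursion has to be replaced by a finite sum, and the resulting functions have to be stored. Building on \cite{HR,Hinz}, Yee \cite{Yee} studied a scheme for convex problems in which each disturbance is replaced by $n$ weighted points and each Bellman function by a convex approximation on an $m$-point grid. The main result there \cite[Theorem 7]{Yee} states that the modified value functions converge uniformly on compact sets. It covers Monte Carlo sampling and fine partitions when the disturbance space is compact, and local averages under a uniform integrability condition. No rate is given.

This paper determines how fast the scheme can be made to converge. The hypotheses are a polynomial growth condition and the convexity in the disturbance that \cite{Yee} uses to obtain bounding functions. For disturbances in $\RR^s$, a sampling is constructed whose contribution to the error is of order
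\begin{equation}\label{rate}
\varepsilon_n:=\begin{cases} n^{-2} & \text{if } s=1,\\[2pt]
n^{-\frac12-\frac{3}{2s}}\sqrt{\log n} & \text{if } s\ge2,\end{cases}
\end{equation}
in a weighted uniform norm on the whole state space (Theorem \ref{thmMain}). The disturbances need neither a density nor compact support. For Lipschitz rewards, one moment of order greater than one is enough. Conversely, when the state has dimension at least $s+2$, no choice of $n$ points and weights beats \eqref{rate} in the worst case (Theorem \ref{thmOptimal}).

Several rates are known for related schemes. Monte Carlo sampling gives value functions with error of order $n^{-1/2}$ \cite{MS}. Quantization gives first order bounds, that is $n^{-1/s}$, for Lipschitz value functions \cite{GKP}. It gives $n^{-2/s}$ for smooth integrands, and for some nonsmooth integrands of one variable under conditions on the density \cite{LMP}. Deterministic and randomized quadrature of a single convex function against Lebesgue measure on a cube is studied in \cite{KNP}, where the optimal deterministic order is again $n^{-2/s}$. For every $s\ge2$, the rate \eqref{rate} improves on both $n^{-1/2}$ and $n^{-2/s}$ by a power of $n$. The closest results come from the approximation of zonoids by zonotopes, which concerns the single integrand $|w\cdot z|$ on an $s$-dimensional sphere. There the optimal order is $n^{-1/2-3/(2s)}$. The lower estimate is due to Bourgain, Lindenstrauss and Milman \cite{BLM}, and the upper estimate was developed by Bourgain and Lindenstrauss \cite{BL}, Matou\v{s}ek \cite{Mat} and Siegel \cite{Siegel}. The sharp upper estimates rely on the kinks of $|w\cdot z|$ being hyperplanes, while the kinks of a value function can be curved or dense. This paper shows that the exponent survives for general convex integrands, and that the factor $\sqrt{\log n}$, which can be removed for zonoids, becomes necessary.

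The main tool is Theorem \ref{thmPartition}. It splits any probability measure on a ball into small cells on which every convex Lipschitz function is, on average, affine up to a second order error. The cells are obtained from the potential of an entropic optimal transport problem. Some of the ingredients are borrowed. Integration by parts against a transport potential is in the spirit of Fathi \cite{Fathi}. The Hessian of a logarithmic Laplace transform is handled as in Klartag \cite{Klartag} and Bubeck and Eldan \cite{BE}. The use of independent mean-preserving rules in the cells comes from \cite{BL}.

Sections \ref{secMDP} and \ref{secApprox} describe the decision problem and the scheme. Section \ref{secConv} constructs the sampling and proves the rate. It also contains a short proof, under the growth condition, of convergence for Monte Carlo sampling with unbounded disturbances, a case left open in \cite{Yee}. Section \ref{secBounds} treats bounding functions, Section \ref{secOptimal} shows that the rate is optimal, and Section \ref{secConclusion} concludes.

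\section{Markov decision process}\label{secMDP}

The model is that of \cite{Yee}. Time runs over $t=0,\dots,T$. A state is a pair $(p,z)$, where $p$ lies in a finite set $\PPP$ and $z$ lies in an open convex set $\ZZZ\subseteq\RR^d$. Actions form a finite set $\AAA$. If action $a$ is taken at time $t$, then $p$ moves to $p'$ with probability $\alpha_{t+1}^{a,p,p'}$ and, independently, $z$ moves to $f_{t+1}(W_{t+1}^a,z)$. The disturbance $W_{t+1}^a$ has law $\mu_{t+1}^a$ on a convex Borel set $\WWW\subseteq\RR^s$, and $f_{t+1}$ maps $\WWW\times\ZZZ$ to $\ZZZ$. The transition operator is
\begin{equation}\label{kernel}
\cK_t^av(p,z)=\sum_{p'\in\PPP}\alpha_{t+1}^{a,p,p'}\int v(p',f_{t+1}(w,z))\,\mu_{t+1}^a(\dd w).
\end{equation}
With rewards $r_t(p,z,a)$ and scrap value $r_T(p,z)$, the value functions are given by
\[
v_T^*=r_T,\qquad v_t^*(p,z)=\max_{a\in\AAA}\big(r_t(p,z,a)+\cK_t^av_{t+1}^*(p,z)\big).
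\]

Fix exponents $q>\kappa\ge1$ and let $|\cdot|$ be the Euclidean norm. For a function $u$ on a subset of a Euclidean space, put
\[
[u]=\sup_{x\ne x'}\frac{|u(x)-u(x')|}{(1+|x|+|x'|)^{\kappa-1}|x-x'|},\qquad
\|u\|=\sup_x\frac{|u(x)|}{(1+|x|)^q}.
\]
If $u$ also depends on $p$ or $a$, the maximum over these is taken. For $\kappa=1$, the number $[u]$ is the Lipschitz constant. Finiteness of $[u]$ implies finiteness of $\|u\|$, and convergence in $\|\cdot\|$ implies uniform convergence on bounded sets.

\begin{assumption}\label{assGrowth}
There is a constant $L$ such that, for all times, actions and arguments,
\begin{gather*}
[r_t]\le L,\qquad \int(1+|w|)^q\,\mu_t^a(\dd w)\le L,\qquad |f_t(w,z)|\le L(1+|w|)(1+|z|),\\
|f_t(w,z)-f_t(w',z)|\le L(1+|z|)|w-w'|,\\
|f_t(w,z)-f_t(w,z')|\le L(1+|w|)|z-z'|.
\end{gather*}
\end{assumption}

Assumption \ref{assGrowth} is in force unless stated otherwise. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend at most on $d,s,T,|\PPP|,|\AAA|,L,\kappa,q$ and a fixed point $z_0\in\ZZZ$.

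\begin{lemma}\label{lemGrowth}
Let $u$ be a Borel function on $\ZZZ$ with $\|u\|<\infty$, and let $\nu$ be a probability measure on $\WWW$ with $\int(1+|w|)^q\,\dd\nu\le L'$. Put $u_\nu(z)=\int u(f_t(w,z))\,\nu(\dd w)$. Then
\[
\|u_\nu\|\le CL'\|u\|,\qquad [u_\nu]\le CL'[u],\qquad [u(f_t(\cdot,z))]\le C[u](1+|z|)^\kappa.
\]
Moreover, the value functions are well defined and $[v_t^*]\le C$.
\end{lemma}
\begin{proof}
Assumption \ref{assGrowth} gives $|u(f_t(w,z))|\le C\|u\|(1+|w|)^q(1+|z|)^q$ and
\[
|u(f_t(w,z))-u(f_t(w,z'))|\le C[u](1+|w|)^\kappa(1+|z|+|z'|)^{\kappa-1}|z-z'|.
\]
Integrating in $w$ proves the first two bounds. The third is the displayed inequality with the roles of $w$ and $z$ exchanged. The last claim follows by backward induction, since $[\cdot]$ is a seminorm and $[\max(u,u')]\le\max([u],[u'])$.
\end{proof}

\subsection{Convex value functions}

The following is the condition used for the bounding functions in \cite[Theorems 8 and 11]{Yee}.

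\begin{assumption}\label{assConvex}
The function $w\mapsto v_t^*(p,f_t(w,z))$ is convex on $\WWW$ for all $p\in\PPP$, $z\in\ZZZ$ and $t=1,\dots,T$.
\end{assumption}

Suppose that the rewards and the scrap value are convex in $z$, and that $f_t$ is affine in each of its arguments separately. Then $v_t^*$ is convex in $z$ by induction, and so Assumption \ref{assConvex} holds. This includes the linear dynamics of \cite{Hinz} and the Bermudan put of \cite{Yee}, as well as options on several assets with convex Lipschitz payoffs.

\section{Approximation}\label{secApprox}

An \emph{$n$-point sampling} is a probability measure on $\WWW$ with at most $n$ atoms. Choose such a sampling $\nu_t^a$ for each $t$ and $a$, and let $\cK_t^{a,(n)}$ be the operator \eqref{kernel} with $\nu_{t+1}^a$ in place of $\mu_{t+1}^a$. Let $\cS_m$ be a function approximation operator, applied in the variable $z$ for each $p$ and $a$. The modified value functions of \cite{Yee} are
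\begin{equation}\label{scheme}
v_T^{(m,n)}=\cS_mr_T,\qquad
v_t^{(m,n)}(p,z)=\max_{a\in\AAA}\big(\cS_mr_t(p,z,a)+\cS_m\cK_t^{a,(n)}v_{t+1}^{(m,n)}(p,z)\big).
\end{equation}
There are two sources of error. Let $\eta_{m,n}$ be the maximum of $\|\cS_mu-u\|$ over the finitely many functions $u$ to which $\cS_m$ is applied in \eqref{scheme}, and let
\[
\zeta_n=\max_{t,a}\big\|\cK_t^{a,(n)}v_{t+1}^*-\cK_t^av_{t+1}^*\big\|.
\]

\begin{lemma}\label{lemStable}
If $\int(1+|w|)^q\,\dd\nu_t^a\le C$ for all $t$ and $a$, then
\[
\max_t\|v_t^{(m,n)}-v_t^*\|\le C(\zeta_n+\eta_{m,n}).
\]
\end{lemma}
\begin{proof}
Put $E_t=\|v_t^{(m,n)}-v_t^*\|$. Then $E_T\le\eta_{m,n}$, and Lemma \ref{lemGrowth} gives
\[
E_t\le2\eta_{m,n}+\|\cK_t^{a,(n)}(v_{t+1}^{(m,n)}-v_{t+1}^*)\|+\zeta_n\le 2\eta_{m,n}+CE_{t+1}+\zeta_n.\qedhere
\]
\end{proof}

The term $\eta_{m,n}$ can be controlled by taking a maximum of tangents, as in \cite{Hinz,Yee}, on a grid adapted to the function. The next lemma is a weighted form of Dudley's argument \cite{Dudley}.

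\begin{lemma}\label{lemTangent}
Let $u$ be convex on $\ZZZ$ with $[u]<\infty$. There are at most $m$ tangents of $u$ whose maximum $\cS_mu$ satisfies $\|\cS_mu-u\|\le C[u]m^{-2/d}$. If $\kappa=1$ or $\ZZZ=\RR^d$, then also $[\cS_mu]\le C[u]$.
\end{lemma}
\begin{proof}
Assume $[u]=1$. Select a subgradient $u'(z)$ at every $z$, and note that $|u'(z)|\le(1+2|z|)^{\kappa-1}$. The tangent at $z_0$ is always included, so that
\begin{equation}\label{crude}
0\le u(z)-\cS_mu(z)\le C(1+|z|)^\kappa.
\end{equation}
This is enough when $m$ is bounded, and also when $|z|>2^J$ with $J=\lceil2\log_2m/(q-\kappa)\rceil$.

For $j=0,\dots,J$, put $\delta_j=(A(j+1)^2/m)^{1/d}$ with a large constant $A$. For large $m$, all $\delta_j$ are at most one. The map $z\mapsto2^{-j}z+2^{-j(\kappa-1)}u'(z)$ sends $\ZZZ\cap\{|z|\le2^j\}$ into a ball of radius $C$. Choose at most $C\delta_j^{-d}$ points whose images form a $\delta_j$-net of its range, and include their tangents. If $A$ is large enough, at most $m$ tangents are used in total. Suppose $|z|\le 2^j$ and the image of the chosen point $z'$ is within $\delta_j$ of that of $z$. Since $x\cdot y\le|x+y|^2/4$,
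\[
u(z)-\cS_mu(z)\le(u'(z)-u'(z'))\cdot(z-z')\le2^{j\kappa}\delta_j^2/4.
\]
For the least such $j$ one has $2^j\le2(1+|z|)$. The weighted error at $z$ is therefore at most $C2^{-j(q-\kappa)}\delta_j^2\le Cm^{-2/d}$.

If $\kappa=1$, all tangents have slope at most one. If $\ZZZ=\RR^d$, then \eqref{crude} shows that the convex function $\cS_mu-u(z_0)$ is bounded by $CR^\kappa$ on the ball of radius $2R$, for each $R\ge1$. It is thus $CR^{\kappa-1}$-Lipschitz on the ball of radius $R$.
\end{proof}

\section{Convergence}\label{secConv}

By Lemma \ref{lemStable}, it remains to estimate $\zeta_n$. This is at most the largest of the norms $\|e\|$, where
\begin{equation}\label{defe}
e(z)=\int v_t^*(p,f_t(w,z))\,(\nu_t^a-\mu_t^a)(\dd w)
\end{equation}
and $(t,a,p)$ ranges over a finite set.

\subsection{Monte Carlo sampling}

The standard proof of the uniform law of large numbers shows that, under Assumption \ref{assGrowth}, the compactness of $\WWW$ required in \cite[Theorem 3]{Yee} can be dropped.

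\begin{theorem}\label{thmMC}
Let $\nu_t^a$ be the empirical measure of the first $n$ terms of an independent sequence with law $\mu_t^a$. Almost surely, $\max_t\|v_t^{(m_n,n)}-v_t^*\|\to0$ for every sequence $(m_n)$ with $\eta_{m_n,n}\to0$.
\end{theorem}
\begin{proof}
Almost surely, $\int(1+|w|)^q\,\dd\nu_t^a\le2L$ for large $n$, and $e\to0$ on a countable dense subset of $\ZZZ$ containing $z_0$. Lemma \ref{lemGrowth} then gives $[e]\le C$ for large $n$. Hence $e\to0$ uniformly on bounded sets, and eventually $|e(z)|\le C(1+|z|)^\kappa$ for all $z$. As $q>\kappa$, it follows that $\|e\|\to0$, and Lemma \ref{lemStable} applies.
\end{proof}

\subsection{Disturbance space partition}

For a function $g$ on a bounded convex set $\Delta$, put
\[
\omega(g,\Delta)=\inf_{\ell\text{ affine}}\ \sup_{\Delta}|g-\ell|.
\]
If two probability measures $\sigma,\sigma'$ on $\Delta$ have the same mean, then
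\begin{equation}\label{samemean}
\Big|\int g\,\dd\sigma-\int g\,\dd\sigma'\Big|\le2\omega(g,\Delta).
\end{equation}
For a convex Lipschitz function and cubes of side $h$, the average of $\omega$ under Lebesgue measure is $O(h^2)$. This fails for a measure concentrated near the kinks. The next theorem restores the order $h^2$ by adapting the shapes of the cells to the measure, without knowledge of the function. Write $\BBB$ for the closed unit ball of $\RR^s$.

\begin{theorem}\label{thmPartition}
Let $\mu$ be a Borel probability measure on $\BBB$ and let $0<h\le1$. There is a partition of $\BBB$ into at most $Ch^{-s}$ Borel sets $Q_i$, and there are simplices $\Delta_i\supseteq Q_i$ of diameter at most $h$, such that
\[
\sum_i\mu(Q_i)\,\omega(g,\Delta_i)\le2\sqrt s\,h^2
\]
for every convex $1$-Lipschitz function $g:\RR^s\to\RR$. Here $C$ depends only on $s$.
\end{theorem}

Two known facts are used. The first is the solvability of the Schr\"odinger system for the quadratic cost \cite{RT,NW}: if $\lambda$ and $\gamma$ are probability measures on $\RR^s$ with finite second moments, then there are real Borel functions $\psi$ and $\varphi$ such that
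\begin{equation}\label{coupling}
\exp\big(x\cdot y-\psi(x)-\varphi(y)\big)\,\lambda(\dd x)\,\gamma(\dd y)
\end{equation}
has marginals $\lambda$ and $\gamma$. The second is that there is an absolute constant $c_0$ with
\begin{equation}\label{borell}
\EE|U-\EE U|^3\le c_0(\operatorname{Var}U)^{3/2}
\end{equation}
whenever $U$ is a linear functional of a random vector with a log-concave density \cite[Section 5]{LV}.

\begin{proof}[Proof of Theorem \ref{thmPartition}]
Let $\lambda$ be the average of $\mu$ and the uniform distribution on the vertices of $[-3,3]^s$. Let $\gamma$ be the centred Gaussian law with covariance $h^{-4}I$, and let $(X,Y)$ have law \eqref{coupling}. The marginal conditions say that
\[
\varphi(y)=\log\int e^{x\cdot y-\psi(x)}\lambda(\dd x),\qquad
\psi(x)=\log\int e^{x\cdot y-\varphi(y)}\gamma(\dd y)
\]
almost everywhere for $\gamma$ and $\lambda$, respectively. Use these formulas to define both functions on all of $\RR^s$. Since $\lambda$ has compact support, $\varphi$ is smooth and convex, and its gradient $\nabla\varphi(y)=\EE[X\mid Y=y]$ is bounded. It follows that $\psi$ is finite and smooth.

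For every $x\in\RR^s$, let $\EE_x$ denote expectation when $Y$ has law $e^{x\cdot y-\psi(x)-\varphi(y)}\gamma(\dd y)$. This is a version of the conditional law given $X=x$. It has a positive log-concave density with Gaussian tails, mean $\nabla\psi(x)$, and positive definite covariance $\Sigma(x)=D^2\psi(x)$. Define
\[
H(x)=h^{-2}I+\Sigma(x),\qquad|v|_x=(v\cdot H(x)v)^{1/2},\qquad
\mathcal E(x,\rho)=\{x+v:|v|_x\le\rho\}.
\]
Note that $|v|\le h|v|_x$. The rest of the proof has four steps.

1) \emph{An averaged estimate.} Put $F(y)=\nabla\varphi(y)+h^4y$. The logarithm of the density of $Y$ under $\EE_x$ has gradient $x-F(y)$. Integration by parts gives
\begin{equation}\label{parts}
\EE_x[b(Y)(F(Y)-x)]=\EE_x[\nabla b(Y)]
\end{equation}
for every bounded Lipschitz function $b$. In particular $\EE_xF(Y)=x$. For a convex $1$-Lipschitz function $g$, define
\[
D(x)=\EE_x\,g(F(Y))-g(x)\ge0.
\]
Since $F(Y)=\EE[X\mid Y]+h^4Y$, the conditional Jensen inequality gives
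\begin{equation}\label{avgD}
\int D\,\dd\mu\le2\int D\,\dd\lambda=2\big(\EE g(F(Y))-\EE g(X)\big)\le2h^4\,\EE|Y|\le2\sqrt s\,h^2.
\end{equation}

2) \emph{A pointwise estimate.} This step shows that
\begin{equation}\label{pointD}
\omega\big(g,\mathcal E(x,3/16)\big)\le D(x)\qquad\text{for all }x\in\RR^s.
\end{equation}
Fix $x$. Let $\ell$ be a tangent of $g$ at $x$ and put $u=g-\ell$. Then $u$ is convex and nonnegative, $u(x)=0$, and $\EE_xu(F(Y))=D(x)$. Let $\mathcal C$ be the closure of the convex set of all vectors $v=\EE_x[b(Y)(F(Y)-x)]$, where $b:\RR^s\to[0,1]$ is Borel. For such a vector, convexity gives
\[
0\le u(x+v)\le\EE_x\,u\big(x+b(Y)(F(Y)-x)\big)\le\EE_x[b(Y)u(F(Y))]\le D(x).
\]
So it is enough to show that $\mathcal C$ contains $\{v:v\cdot\Sigma v\le(3/16)^2\}$, where $\Sigma=\Sigma(x)$.

Given $\xi\ne0$, put $\theta=\Sigma^{-1}\xi/(\xi\cdot\Sigma^{-1}\xi)^{1/2}$. Then $U=\theta\cdot(Y-\EE_xY)$ has variance one, so $|U|<2$ with probability at least $3/4$. Let $b(Y)$ be $1/2+U/4$ truncated to $[0,1]$. By \eqref{parts},
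\[
\xi\cdot\EE_x[b(Y)(F(Y)-x)]\ge\frac34\cdot\frac{\xi\cdot\theta}{4}=\frac3{16}(\xi\cdot\Sigma^{-1}\xi)^{1/2}.
\]
Thus the support function of $\mathcal C$ dominates that of the ellipsoid, which proves \eqref{pointD}.

3) \emph{Properties of the norms.} The third derivatives of $\psi$ at $x$ are the third central moments of $Y$ under $\EE_x$. By H\"older's inequality and \eqref{borell}, $|D^3\psi(x)[\xi,\xi,v]|\le c_0|\xi|_x^2|v|_x$. For $\xi\neq0$ this reads
\[
\Big|\frac{\dd}{\dd\tau}\log|\xi|_{x+\tau v}\Big|\le\frac{c_0}2|v|_{x+\tau v}.
\]
Taking $\xi=v$ shows that $1/|v|_{x+\tau v}$ is $(c_0/2)$-Lipschitz in $\tau$. If $|v|_x\le1/(2c_0)$, then $|v|_{x+\tau v}\le1/c_0$ for $0\le\tau\le1$. Integrating the last display gives
\begin{equation}\label{slow}
\tfrac12|\xi|_x\le|\xi|_{x'}\le2|\xi|_x\qquad\text{for all }\xi\text{ and all }x'\in\mathcal E(x,1/(2c_0)).
\end{equation}

Each vertex $x^*$ of $[-3,3]^s$ has $\lambda$-mass at least $2^{-s-1}$, so $|\nabla\psi(x^*)|\le2^{s+1}\EE|Y|\le Ch^{-2}$. Given $x\in2\BBB$, choose $x^*$ with the same coordinate signs as $\nabla\psi(x)$. The monotonicity of $\nabla\psi$ yields
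\[
|\nabla\psi(x)|\le\nabla\psi(x)\cdot(x^*-x)\le\nabla\psi(x^*)\cdot(x^*-x)\le Ch^{-2}.
\]
The injective map $x\mapsto h^{-2}x+\nabla\psi(x)$ has Jacobian matrix $H$ and sends $2\BBB$ into a ball of radius $Ch^{-2}$. Therefore $\int_{2\BBB}\det H\le Ch^{-2s}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{volume}
\int_{2\BBB}\sqrt{\det H(x)}\,\dd x\le Ch^{-s}.
\end{equation}

4) \emph{The cells.} Fix $\rho>0$, depending only on $s$, with $5\rho\le1/(2c_0)$ and $20s\rho\le3/16$. For $x\in\BBB$, the ellipsoid $\mathcal E(x,\rho)$ lies in $2\BBB$. By \eqref{slow}, it contributes at least $c\rho^s$ to the integral in \eqref{volume}. So there is a maximal family of disjoint ellipsoids $\mathcal E(x_i,\rho)$ with $x_i\in\BBB$, and it has at most $Ch^{-s}$ members.

For any $x\in\BBB$, the ellipsoid $\mathcal E(x,\rho)$ meets some $\mathcal E(x_i,\rho)$. Applying \eqref{slow} twice at a common point gives $|\cdot|_{x_i}\le4|\cdot|_x$, and hence $x\in\mathcal E(x_i,5\rho)$. Thus $\BBB$ can be partitioned into Borel sets $Q_i\subseteq\mathcal E(x_i,5\rho)$. The circumradius of a regular simplex is $s$ times its inradius, so there are simplices with
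\[
\mathcal E(x_i,5\rho)\subseteq\Delta_i\subseteq\mathcal E(x_i,5s\rho).
\]
Their diameters are at most $10s\rho h\le h$. If $x\in Q_i$ and $x'\in\Delta_i$, then \eqref{slow} gives $|x'-x|_x\le2|x'-x|_{x_i}\le20s\rho\le3/16$. By \eqref{pointD}, $\omega(g,\Delta_i)\le D(x)$ for every $x\in Q_i$. Integrating against $\mu$ and using \eqref{avgD} completes the proof.
\end{proof}

An unbounded law is handled by applying Theorem \ref{thmPartition} on dyadic shells. Until the end of Section \ref{secBalanced}, $\mu$ is a probability measure on $\WWW$ with $\int(1+|w|)^q\,\dd\mu\le L$.

\begin{lemma}\label{lemShells}
There is a constant $n_0$ such that the following holds for $n\ge n_0$. There are a Borel partition $Q_0,Q_1,\dots,Q_k$ of $\WWW$ and positive integers $l_1,\dots,l_k$ with $1+(s+1)\sum_il_i\le n$, such that $\mu(Q_i)>0$ for $i\ge1$ and
\begin{equation}\label{shell1}
\int_{Q_0}(1+|w|)^\kappa\,\dd\mu\le Cn^{-2},\qquad\sum_{i\ge1}\mu(Q_i)\sup_{w\in Q_i}(1+|w|)^q\le C.
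\end{equation}
For every convex $g$ on $\WWW$ with $[g]\le1$, the numbers $\omega_i=\omega(g,\conv Q_i)$ satisfy
\begin{equation}\label{shell2}
\sum_{i\ge1}\mu(Q_i)\,\omega_i\le Cn^{-2/s},\qquad\sum_{i\ge1}\frac{\mu(Q_i)^2\omega_i^2}{l_i}\le Cn^{-1-3/s}.
\end{equation}
\end{lemma}
\begin{proof}
Put $J=\lceil2\log_2n/(q-\kappa)\rceil$. Let $\WWW_0=\WWW\cap\BBB$ and $\WWW_j=\WWW\cap(2^j\BBB\setminus2^{j-1}\BBB)$ for $1\le j\le J$. Then $\mu(\WWW_j)\le C2^{-jq}$. Put $h_j=(A(j+1)^2/n)^{1/s}$, where the constant $A$ is chosen below. Once $A$ is fixed, take $n_0$ so large that $h_j\le1$ for all $j\le J$.

For each shell of positive mass, apply Theorem \ref{thmPartition} with $h=h_j$ to the law $\mu(\cdot\mid\WWW_j)$ rescaled by $2^{-j}$. Scale the cells back and intersect them with $\WWW_j$. The resulting sets of positive mass are $Q_1,\dots,Q_k$, and $Q_0$ is the rest of $\WWW$. For $Q_i\subseteq\WWW_j$, put
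\[
l_i=\big\lceil h_j^{-s}\mu(Q_i)/\mu(\WWW_j)\big\rceil.
\]
Then $\sum_il_i\le C\sum_jh_j^{-s}\le Cn/A$, which gives the required count when $A$ is large. Up to a null set, $Q_0=\WWW\setminus2^J\BBB$. So \eqref{shell1} follows from the moment bound and the choice of $J$.

On the convex set $\WWW\cap2^j\BBB$, the function $g$ is Lipschitz with constant $L_j=C2^{j(\kappa-1)}$. The formula $x\mapsto\inf_w(g(w)+L_j|x-w|)$, with $w$ ranging over this set, extends it to a convex $L_j$-Lipschitz function on $\RR^s$. Theorem \ref{thmPartition} and its bound on the diameters now give
\[
\sum_{i\ge1:\,Q_i\subseteq\WWW_j}\mu(Q_i)\,\omega_i\le C\mu(\WWW_j)2^{j\kappa}h_j^2,\qquad
\max_{i\ge1:\,Q_i\subseteq\WWW_j}\frac{\mu(Q_i)\,\omega_i}{l_i}\le C\mu(\WWW_j)2^{j\kappa}h_j^{s+1}.
\]
Since $\mu(\WWW_j)2^{j\kappa}\le C2^{-j(q-\kappa)}$, summing the first bound over $j$ proves the first part of \eqref{shell2}. Summing the product of the two bounds proves the second.
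\end{proof}

\subsection{Balanced sampling}\label{secBalanced}

Let $\bar w_i\in\conv Q_i$ be the mean of $\mu(\cdot\mid Q_i)$. The cell $Q_0$ is ignored if it has no mass. For $i\ge1$, cut $Q_i$ into finitely many Borel sets of diameter at most $n^{-2}$. Let $\hat\mu_i$ be obtained from $\mu(\cdot\mid Q_i)$ by moving the mass of each of these sets to its mean. The probability measures with mean $\bar w_i$ on the finite support of $\hat\mu_i$ form a polytope defined by nonnegativity and $s+1$ linear equations. Its vertices therefore have at most $s+1$ atoms. Writing $\hat\mu_i$ as a convex combination of vertices gives a random probability measure $\sigma_i$ on $\conv Q_i$ with $\EE\sigma_i=\hat\mu_i$. Every realization of $\sigma_i$ has mean $\bar w_i$ and at most $s+1$ atoms.

\begin{defn}\label{defSampling}
For $n\ge n_0$, the \emph{local average sampling} and the \emph{balanced sampling} of $\mu$ are
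\[
\bar\nu=\sum_{i=0}^k\mu(Q_i)\delta_{\bar w_i}\qquad\text{and}\qquad
\nu=\mu(Q_0)\delta_{\bar w_0}+\sum_{i=1}^k\frac{\mu(Q_i)}{l_i}\sum_{l=1}^{l_i}\sigma_{i,l},
\]
where the $\sigma_{i,l}$ are independent and $\sigma_{i,l}$ is distributed as $\sigma_i$. For $n<n_0$, both are the unit mass at the mean of $\mu$.
\end{defn}

Both are $n$-point samplings, and their construction involves only $\mu$, $n$ and the constants of Assumption \ref{assGrowth}.

\begin{theorem}\label{thmOneStep}
The integrals of $(1+|w|)^q$ against $\bar\nu$ and $\nu$ are at most $C$. For every realization of $\nu$ and every convex $g$ on $\WWW$ with $[g]<\infty$,
\begin{equation}\label{sure}
0\le\int g\,\dd(\mu-\bar\nu)\le C[g]n^{-2/s},\qquad\Big|\int g\,\dd(\mu-\nu)\Big|\le C[g]n^{-2/s}.
\end{equation}
For each such $g$ and each $\tau\ge1$,
\begin{equation}\label{tail}
\PP\Big(\Big|\int g\,\dd(\mu-\nu)\Big|>C[g]\,n^{-\frac12-\frac3{2s}}\sqrt\tau\Big)\le2e^{-\tau}.
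\end{equation}
\end{theorem}
\begin{proof}
Assume $[g]\le1$. Jensen's inequality gives
\begin{equation}\label{outer}
\int_{Q_0}|g(w)-g(\bar w_0)|\,\dd\mu\le\int_{Q_0}(1+|w|+|\bar w_0|)^\kappa\,\dd\mu\le C\int_{Q_0}(1+|w|)^\kappa\,\dd\mu,
\end{equation}
and also $\mu(Q_0)(1+|\bar w_0|)^q\le L$. With $\WWW$ in place of $Q_0$, these bounds settle the case $n<n_0$.

Let $n\ge n_0$. By \eqref{shell1}, the moment bounds hold and \eqref{outer} is at most $Cn^{-2}$. For either sampling, \eqref{samemean} shows that a cell $Q_i$ with $i\ge1$ contributes at most $2\mu(Q_i)\omega_i$ to the error. So \eqref{sure} follows from \eqref{shell2}, the sign in its first part coming from Jensen's inequality.

The passage from $\mu(\cdot\mid Q_i)$ to $\hat\mu_i$ moves each point by at most $n^{-2}$ within $\conv Q_i$. Together with \eqref{shell1} and \eqref{outer}, this gives $|\int g\,\dd\mu-\EE\int g\,\dd\nu|\le Cn^{-2}$. Up to a constant, $\int g\,\dd\nu$ is the sum of the independent variables $l_i^{-1}\mu(Q_i)\int g\,\dd\sigma_{i,l}$. By \eqref{samemean}, each takes values in an interval of length $2\mu(Q_i)\omega_i/l_i$. By \eqref{shell2}, the squares of these lengths add up to at most $Cn^{-1-3/s}$. Hoeffding's inequality now gives \eqref{tail}, because $n^{-2}\le n^{-1/2-3/(2s)}$.
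\end{proof}

\subsection{Modified value functions}

The following is the main result. The samplings for different times and actions need not be independent.

\begin{theorem}\label{thmMain}
Let Assumptions \ref{assGrowth} and \ref{assConvex} hold, let $n\ge2$, and let each $\nu_t^a$ be the balanced sampling of $\mu_t^a$. With probability at least $1-n^{-2}$,
\begin{equation}\label{main}
\max_{0\le t\le T}\ \max_{p\in\PPP}\ \sup_{z\in\ZZZ}\frac{|v_t^{(m,n)}(p,z)-v_t^*(p,z)|}{(1+|z|)^q}\le C(\varepsilon_n+\eta_{m,n})
\end{equation}
for all $m$, where $\varepsilon_n$ is given by \eqref{rate}. In particular, \eqref{main} holds almost surely for all large $n$. If $s=1$, it holds for every realization.

Suppose in addition that the rewards and the scrap value are convex in $z$, that each $f_t$ is affine in $z$, and that $\kappa=1$ or $\ZZZ=\RR^d$. With the tangents of Lemma \ref{lemTangent}, the right side of \eqref{main} is at most $C(\varepsilon_n+m^{-2/d})$.
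\end{theorem}
\begin{proof}
By Lemma \ref{lemStable} and the moment bound in Theorem \ref{thmOneStep}, it is enough to show that $\|e\|\le C\varepsilon_n$ for each function $e$ in \eqref{defe}. For fixed $z$, the integrand $g$ in \eqref{defe} is convex, and $[g]\le C(1+|z|)^\kappa$ by Lemma \ref{lemGrowth}. So \eqref{sure} gives
\begin{equation}\label{esure}
|e(z)|\le C(1+|z|)^\kappa n^{-2/s}\qquad\text{for all }z\in\ZZZ.
\end{equation}
This proves the claim for $s=1$.

Let $s\ge2$ and put $R=n^{2/(q-\kappa)}$. For $|z|>R$, \eqref{esure} gives $|e(z)|\le Cn^{-2}(1+|z|)^q$. The set $\ZZZ\cap\{|z|\le R\}$ contains an $n^{-2}$-net with at most $n^C$ points. Apply \eqref{tail} at every point $z'$ of this net and for every $(t,a,p)$, with $\tau$ a large multiple of $\log n$. With probability at least $1-n^{-2}$, all of the bounds $|e(z')|\le C(1+|z'|)^\kappa\varepsilon_n$ hold. Lemma \ref{lemGrowth} gives $[e]\le C$. Hence $|e(z)-e(z')|\le C(1+|z|)^{\kappa-1}n^{-2}$ whenever $|z-z'|\le n^{-2}$, and so $\|e\|\le C\varepsilon_n$.

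Under the additional conditions, backward induction with Lemmas \ref{lemGrowth} and \ref{lemTangent} shows that every function $u$ to which $\cS_m$ is applied is convex and satisfies $[u]\le C$. Therefore $\eta_{m,n}\le Cm^{-2/d}$.
\end{proof}

When $\WWW$ is compact, no growth condition is needed for a bound on compact sets. In place of Assumption \ref{assGrowth}, suppose that the rewards and the scrap value are convex in $z$, and that $f_t$ is Lipschitz on $\WWW\times\KKK$ for each compact $\KKK\subset\ZZZ$. By induction, the value functions are then Lipschitz on compact sets. Given a compact set $\KKK_0\subset\ZZZ$, put $\KKK_{t+1}=\KKK_0\cup f_{t+1}(\WWW\times\KKK_t)$. Use the balanced sampling with $\kappa=1$ and $q=2$, and measure all errors at time $t$, including those in $\eta_{m,n}$, in the supremum norm on $\KKK_t$. The recursion in Lemma \ref{lemStable} and the net argument above give \eqref{main} in these norms, with $C$ depending on $\KKK_0$ and the problem.

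As an example, consider a Bermudan option on $s$ assets with a convex Lipschitz payoff. Here $f_t(w,z)=(w_1z_1,\dots,w_sz_s)$ and $\kappa=1$. The sampling error is $O(n^{-2})$ for one asset, $O(n^{-5/4}\sqrt{\log n})$ for two and $O(n^{-1}\sqrt{\log n})$ for three. This holds for any joint law of the one-period returns that has a moment of order greater than one.

\section{Lower and upper bounds}\label{secBounds}

The same partitions give rates for bounding functions of the kind constructed in \cite[Sections 5 and 6]{Yee}. The upper bound uses the extreme point rule found in \cite{BW,HR}.

\begin{theorem}\label{thmBounds}
Let Assumptions \ref{assGrowth} and \ref{assConvex} hold.
\begin{itemize}
\item Suppose $\cS_mu\le u$ for every function $u$ to which $\cS_m$ is applied. Then the local average samplings give $v_t^{(m,n)}\le v_t^*$.
\item Suppose $\cS_mu\ge u$ for every such $u$, and each $\mu_t^a$ has compact support in the interior of $\WWW$. Then for all large $n$ there are $n$-point samplings, depending only on the laws $\mu_t^a$, that give $v_t^{(m,n)}\ge v_t^*$.
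\end{itemize}
In both cases $\max_t\|v_t^{(m,n)}-v_t^*\|\le C(n^{-2/s}+\eta_{m,n})$. In the second case, $C$ also depends on the supports.
\end{theorem}
\begin{proof}
1) By \eqref{sure}, $\cK_t^{a,(n)}v_{t+1}^*\le\cK_t^av_{t+1}^*$. Since $\cK_t^{a,(n)}$ is monotone, backward induction gives $v_t^{(m,n)}\le v_t^*$. The estimate \eqref{esure} holds for this sampling too, and so Lemma \ref{lemStable} gives the error bound.

2) Rescale $\mu=\mu_t^a$ to the unit ball and apply Theorem \ref{thmPartition} with $h=(A/n)^{1/s}$. Take $A$ so large that the simplices have at most $n$ vertices in total. Scale back and discard the cells of zero mass. The remaining simplices are within distance $Ch$ of the support. For large $n$, they lie in a fixed compact convex subset of $\WWW$. Distribute the mass at each $w\in Q_i$ among the vertices of $\Delta_i$ according to the barycentric coordinates of $w$, and call the result $\nu$. Let $g$ be convex on $\WWW$, and extend it from that compact subset as in Lemma \ref{lemShells}. Convexity and \eqref{samemean} give
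\[
0\le\int g\,\dd(\nu-\mu)\le2\sum_i\mu(Q_i)\,\omega(g,\Delta_i)\le C[g]n^{-2/s}.
\]
The argument in 1) now applies with the inequalities reversed.
\end{proof}

No partition gives a better order for local averages. If $\mu$ is uniform on a cube and $g(w)=|w|^2$, their error is the mean squared distance from a point to its local average. This is at least $cn^{-2/s}$, since $n$ balls of radius $cn^{-1/s}$ cover at most half of the cube. So for $s\ge2$, the rate in Theorem \ref{thmMain} is out of reach for local averages as well as for Monte Carlo sampling.

\section{Optimality of the rate}\label{secOptimal}

It is enough to consider problems with $T=1$, a single action, a single discrete state and $r_0=0$. If $\cS_m$ is the identity, the error $v_0^{(m,n)}-v_0^*$ of a sampling $\nu$ is
\begin{equation}\label{oneperiod}
e(z)=\int r_1(f_1(w,z))\,(\nu-\mu)(\dd w).
\end{equation}
In this section $\WWW=[0,1]^s$, $\ZZZ=\RR^d$, and constants depend only on $s$. The idea is to split a thin neighbourhood of a hyperplane into about $\log n$ pieces. For a generic law, every sampling makes errors on many of the pieces at once. One coordinate of the state is then used to align the signs of these errors.

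Until Theorem \ref{thmOptimal}, let $s\ge2$. Let $N\ge16$ be an integer and put
\[
h=1/N,\qquad M=N^s,\qquad J=\lfloor\log_4N\rfloor,\qquad\Lambda=(hJ/M)^{1/2}.
\]
Note that $J\le2^J\le h^{-1/2}$. Partition $\WWW$ into $M$ cubes $Q$ of side $h$, with centres $w_Q$. Fix a smooth function $\beta:\RR\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. Let $\chi=\beta^{(s)}$ be its $s$-th derivative, and put $\beta_j(w)=\beta(Jw_1-j+1)$ for $j=1,\dots,J$. Fix a smooth radial probability density $\pi$ on $\RR^s$ that is positive exactly on the open unit ball. For a finite signed measure $\sigma$ on $\WWW$, define
\[
A_j^\sigma(\theta,b)=\int\beta_j(w)\,\chi\Big(\frac{\theta\cdot w-b}h\Big)\sigma(\dd w),\qquad
\Phi(\sigma)=\int_{\BBB}\int_\RR\sum_{j=1}^J|A_j^\sigma(\theta,b)|\,\dd b\,\pi(\theta)\,\dd\theta.
\]
Then $\Phi$ is a seminorm. It ignores mass at the origin, and only $|b|\le s+1$ contributes to it.

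\begin{lemma}\label{lemPhi}
The seminorm $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] For real numbers $x_Q$, one has $\Phi(\sum_Qx_Q\delta_{w_Q})\le C(hJ\sum_Qx_Q^2)^{1/2}$.
\item[(ii)] For each family $\mathbf k=(k_Q)$ of nonnegative integers, there is a linear space $V_{\mathbf k}$ of signed measures with $\dim V_{\mathbf k}\le C\sum_Qk_Q$ and the following property. For every probability measure $\nu$ carried by the cubes with $k_Q>0$, some $\nu'\in V_{\mathbf k}$ satisfies
\[
\Phi(\nu-\nu')\le C\Big(hJ\sum_{Q:\,k_Q>0}\nu(Q)^2/k_Q^2\Big)^{1/2}.
\]
\item[(iii)] For independent uniform signs $\xi_Q$, one has $\EE\,\Phi(\sum_Q\xi_Q\delta_{w_Q})\ge c(hJM)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{gram}
\Phi(\sigma)^2\le CJ\iint\sum_jA_j^\sigma(\theta,b)^2\,\dd b\,\pi(\theta)\,\dd\theta=CJ\iint G(w,w')\,\sigma(\dd w)\,\sigma(\dd w'),
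\end{equation}
where
\[
G(w,w')=h\sum_j\beta_j(w)\beta_j(w')\,\Gamma\Big(\frac{w-w'}h\Big),\qquad
\Gamma(x)=\int R^{(s)}(\theta\cdot x)\,\pi(\theta)\,\dd\theta,
\]
and $R(u)=\int\beta(u+v)\chi(v)\,\dd v$ is smooth with compact support. The function $\Gamma$ is smooth. Let $\pi_1$ be the one-dimensional marginal density of $\pi$. For $x\ne0$, integrating by parts $s$ times gives
\[
\Gamma(x)=\frac1{|x|}\int R^{(s)}(u)\,\pi_1(u/|x|)\,\dd u=\frac{(-1)^s}{|x|^{s+1}}\int R(u)\,\pi_1^{(s)}(u/|x|)\,\dd u.
\]
The last integral is a smooth function of $1/|x|$, including at zero. Hence $\Gamma$ and each of its derivatives are $O((1+|x|)^{-s-1})$. The functions $\beta_j$ have disjoint supports and $J\le1/h$. So for $w\in Q$, $w'\in Q'$ and multi-indices $\alpha,\alpha'$ of order at most $s$,
\begin{equation}\label{decay}
|\partial_w^\alpha\partial_{w'}^{\alpha'}G(w,w')|\le Ch^{1-|\alpha|-|\alpha'|}B_{QQ'},\qquad B_{QQ'}=\big(1+|w_Q-w_{Q'}|/h\big)^{-s-1}.
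\end{equation}
The symmetric matrix $(B_{QQ'})$ has row sums at most $C$, so its operator norm is at most $C$. With \eqref{gram}, this proves (i).

For (ii), cut each cube $Q$ with $k_Q>0$ into $\lceil k_Q^{1/s}\rceil^s\le2^sk_Q$ equal subcubes. Inside each subcube, place a scaled copy of a fixed product grid with $s$ nodes in each direction. Let $V_{\mathbf k}$ be the space of signed measures on all these nodes. Let $\nu'$ give each node the $\nu$-integral, over its subcube, of its Lagrange polynomial. The restriction $\sigma_S$ of $\nu-\nu'$ to a subcube $S\subseteq Q$ annihilates polynomials of degree less than $s$ and has total variation at most $C\nu(S)$. The side of $S$ is at most $hk_Q^{-1/s}$. For subcubes $S\subseteq Q$ and $S'\subseteq Q'$, Taylor's theorem in $w$ and then in $w'$, together with \eqref{decay}, gives
\[
\Big|\iint G\,\dd\sigma_S\,\dd\sigma_{S'}\Big|\le Ch\,\frac{\nu(S)}{k_Q}\,\frac{\nu(S')}{k_{Q'}}\,B_{QQ'}.
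\]
Summing over $S$ and $S'$ and using \eqref{gram} proves (ii).

For (iii), put $\sigma=\sum_Q\xi_Q\delta_{w_Q}$ and $S_j(\theta,b)=\sum_Q\beta_j(w_Q)^2\chi((\theta\cdot w_Q-b)/h)^2$. Khintchine's inequality gives $\EE|A_j^\sigma|\ge cS_j^{1/2}$. Suppose $|\theta_2|\ge1/2$. On each line of centres parallel to the second axis, at most three centres contribute to $S_j$. At most $(N/J+1)N^{s-2}$ such lines meet the support of $\beta_j$. Hence $S_j\le ChM/J$. On the other hand, $N\ge4J$, so at least $M/4$ centres satisfy $\beta_j(w_Q)=1$ for some $j$. This gives $\int\sum_jS_j\,\dd b\ge chM$. Therefore
\[
\int\sum_jS_j^{1/2}\,\dd b\ge\frac{chM}{(ChM/J)^{1/2}}\ge c(hJM)^{1/2}.
\]
Integrating over $\{|\theta_2|\ge1/2\}$, which has positive probability under $\pi$, proves (iii).
\end{proof}

The next lemma uses Talagrand's concentration inequality \cite{Tal}. It states that if $F:\RR^M\to\RR$ is convex and $1$-Lipschitz and $\xi$ is a vector of independent uniform signs, then $\PP(|F(\xi)-\EE F(\xi)|\ge\tau)\le Ce^{-c\tau^2}$ with absolute constants.

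\begin{lemma}\label{lemHard}
There is a constant $\delta\in(0,1/2)$ with the following property. If $1\le n\le\delta^4M$, then there is a probability measure $\mu$ on $\WWW$ such that $\Phi(\mu-\nu)\ge c\Lambda$ for every $n$-point sampling $\nu$.
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\delta$. For independent uniform signs $\xi=(\xi_Q)$, let $\mu_\xi$ be the probability measure with mass $(1+\xi_Q)/(2M)$ at each $w_Q$ and its remaining mass at the origin. Put $\bar\mu=\EE\mu_\xi$. By Lemma \ref{lemPhi}, there are constants $C_1$ and $c_1$ with
\[
\Phi(\mu_\xi-\bar\mu)\le C_1\Lambda\quad\text{for all }\xi,\qquad\EE\,\Phi(\mu_\xi-\bar\mu)\ge4c_1\Lambda.
\]
Fix a signed measure $\sigma$. Since $\mu_\xi-\mu_{-\xi}=2(\mu_\xi-\bar\mu)$, the triangle inequality and symmetry give $\EE\,\Phi(\mu_\xi-\sigma)\ge4c_1\Lambda$. The function $\xi\mapsto\Phi(\mu_\xi-\sigma)$ is convex on $\RR^M$, and Lemma \ref{lemPhi}(i) shows that it is $C\Lambda M^{-1/2}$-Lipschitz. By Talagrand's inequality,
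\begin{equation}\label{small}
\PP\big(\Phi(\mu_\xi-\sigma)\le3c_1\Lambda\big)\le Ce^{-cM}.
\end{equation}

There are at most $\exp(C\delta M\log(1/\delta))$ families $\mathbf k$ with $\sum_Qk_Q\le2\delta M$. For each of them, consider the set
\[
U_{\mathbf k}=\{\sigma\in V_{\mathbf k}:\Phi(\sigma-\bar\mu)\le(C_1+2c_1)\Lambda\}.
\]
Comparing volumes in the quotient of $V_{\mathbf k}$ by the null space of $\Phi$ shows that $U_{\mathbf k}$ has a $c_1\Lambda$-net for $\Phi$ with at most $C^{\dim V_{\mathbf k}}\le e^{C\delta M}$ elements. Apply \eqref{small} to all elements of all these nets. Since $M\ge\delta^{-4}$, the sum of the probabilities is less than one when $\delta$ is small. So some $\mu=\mu_\xi$ satisfies
\begin{equation}\label{far}
\Phi(\mu-\sigma)>2c_1\Lambda\qquad\text{for all such }\mathbf k\text{ and all }\sigma\in U_{\mathbf k}.
\end{equation}
The inequality also holds for $\sigma\in V_{\mathbf k}\setminus U_{\mathbf k}$, because $\Phi(\mu-\bar\mu)\le C_1\Lambda$.

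Now let $\nu$ be an $n$-point sampling and put $k_Q=\lceil\delta M\nu(Q)\rceil$. At most $n$ of these integers are nonzero, and their sum is at most $\delta M+n\le2\delta M$. Lemma \ref{lemPhi}(ii) gives $\nu'\in V_{\mathbf k}$ with
\[
\Phi(\nu-\nu')\le\frac{C(hJn)^{1/2}}{\delta M}\le C\delta\Lambda\le c_1\Lambda
\]
when $\delta$ is small. By \eqref{far}, $\Phi(\mu-\nu)\ge c_1\Lambda$.
\end{proof}

\begin{theorem}\label{thmOptimal}
Let $s\ge1$ and $d\ge s+2$, and put $\KKK=[-s-1,s+1]^d$. There are constants $L$ and $c>0$, depending only on $s$, such that the following holds for every $n\ge2$. There is a one-period problem, with $r_1$ convex and $f_1$ affine in each argument, that satisfies Assumption \ref{assGrowth} with constant $L$, $\kappa=1$ and $q=2$, and for which the error \eqref{oneperiod} of every $n$-point sampling obeys
\[
\sup_{z\in\KKK}|e(z)|\ge c\,\varepsilon_n.
\]
\end{theorem}
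\begin{proof}
1) Let $s=1$. Take $\mu$ uniform on $[0,1]$, $f_1(w,z)=(w-z_1,0,\dots,0)$ and $r_1(y)=|y_1|$. With $h=1/(2n+2)$, some interval $(b-h,b+h)\subset[0,1]$ contains no atom of $\nu$. The function
\[
|w-b+h|+|w-b-h|-2|w-b|=2\max(h-|w-b|,0)
\]
has integral $2h^2$ under $\mu$ and zero under $\nu$. So $|e(z)|\ge h^2/2$ for one of the values $z_1\in\{b-h,b,b+h\}$.

2) Let $s\ge2$. Take $N=\max(16,\lceil(n/\delta^4)^{1/s}\rceil)$ and the law $\mu$ of Lemma \ref{lemHard}. Denote the first $s+2$ coordinates of $z$ by $(\theta,b,x)\in\RR^s\times\RR\times\RR$, and put
\[
f_1(w,z)=(w_1,\ \theta\cdot w-b,\ x,\ 0,\dots,0).
\]
List the elements of $\{-1,1\}^J$ as $\iota^{1},\dots,\iota^{2^J}$ and define
\[
\lambda_j(x)=\sum_{l=1}^{2^J}\iota_j^l\,\beta(2^Jx-l+1),\qquad U(y_1,y_3)=\sum_{j=1}^J\beta(Jy_1-j+1)\,\lambda_j(y_3).
\]
The vector $(\lambda_j(x))_j$ vanishes at $x=0$ and takes every value in $\{-1,1\}^J$ as $x$ runs over $[0,1]$. The function $U$ is supported in $[0,1]^2$. Since $J\le2^J\le h^{-1/2}$, it satisfies $|U|\le1$, $|\nabla U|\le Ch^{-1/2}$ and $|D^2U|\le Ch^{-1}$. Put
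\[
r_1(y)=hU(y_1,y_3)\,\chi(y_2/h)+C_2\Big(\sqrt{1+y_1^2}+\sqrt{h^2+y_2^2}+\sqrt{1+y_3^2}\Big).
\]
The first term vanishes unless $(y_1,y_2,y_3)\in[0,1]\times[0,h]\times[0,1]$. On this box, its second derivative in a direction $v$ is at most $C(v_1^2+v_2^2/h+v_3^2)$ in absolute value. The expression in parentheses is convex, and on the box its second derivative is at least $c(v_1^2+v_2^2/h+v_3^2)$. So $r_1$ is convex for a large constant $C_2$. Its gradient is bounded independently of $n$, and therefore Assumption \ref{assGrowth} holds with a constant $L$ depending only on $s$.

The measure $\nu-\mu$ has total mass zero, so the term $\sqrt{1+x^2}$ does not contribute to $e$. Hence
\[
e(\theta,b,x)-e(\theta,b,0)=h\sum_j\lambda_j(x)A_j^{\nu-\mu}(\theta,b).
\]
For $\theta\in\BBB$ and $|b|\le s+1$, choose $x\in[0,1]$ so that the signs match. This gives $2\sup_\KKK|e|\ge h\sum_j|A_j^{\nu-\mu}(\theta,b)|$. Integrating over $(\theta,b)$ and using Lemma \ref{lemHard},
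\[
\sup_\KKK|e|\ge ch\,\Phi(\nu-\mu)\ge ch^{3/2}M^{-1/2}J^{1/2}.
\]
Finally, $h\ge cn^{-1/s}$, $M\le Cn$ and $J\ge c\log n$, so the right side is at least $c\,\varepsilon_n$.
\end{proof}

The problems in Theorem \ref{thmOptimal} satisfy all the hypotheses of Theorem \ref{thmMain}. Since the bound holds for every $n$-point sampling, it applies to random samplings and to samplings chosen with full knowledge of the rewards and the dynamics.

\section{Conclusion}\label{secConclusion}

Under Assumptions \ref{assGrowth} and \ref{assConvex}, this paper replaces the qualitative convergence in \cite{Yee} by the rate \eqref{rate}. The rate holds on the whole state space and for every disturbance law with the stated moment. When $d\ge s+2$, it is optimal in the worst case up to a constant factor. If one-sided bounds are wanted, the same partitions give bounding functions with sampling error $O(n^{-2/s})$.

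Several matters are not settled here. The horizon and the dimensions are treated as fixed, and the constants obtained can grow exponentially in $T$. The samplings require knowledge of the disturbance law, and the cost of constructing them is not analysed. The partitions for different $n$ need not be nested, so the bounding functions need not be monotone in $n$. Finally, for $d<s+2$, Theorem \ref{thmOptimal} does not exclude faster rates for samplings tailored to the problem.

\end{document}
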